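\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\CC{\mathbb C}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[A sharp threshold for independent GUE minor processes]{A sharp threshold for independent GUE minor processes on rail yard graphs}
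\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider perfect matchings on rail yard graphs with $N$ columns of all four types, empty right boundary, and any left boundary partition with $O(N)$ rows and columns. We assume that the weights stay away from the poles of the partition function. We also assume that, for each minus column near the right boundary, the logarithmic weights of its type have density bounded below around its own. Fixed periodic weights and slowly varying weights are allowed. If the numbers of diagonal dimers in these columns have diverging variances, then along subsequences the dimers near the right boundary converge jointly to independent GUE minor processes with external sources. For weights in a compact subset of $(0,\infty)$, under an explicit nondegeneracy condition, two columns of one type contribute to independent processes exactly when their logarithmic weights differ by much more than $N^{-1/2}$. The earlier theorem of Z.~Li requires weight ratios exponential in $N$ and a piecewise constant boundary.
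\end{abstract}

\maketitle

\section{Introduction}

The Gaussian Unitary Ensemble (GUE) is the random Hermitian matrix with density proportional to $\exp(-\frac12\Tr H^2)$. The eigenvalues of its upper left corners form an interlacing array, known as the GUE minor process.

A perfect matching, or dimer covering, pairs off the vertices of a graph along its edges. Random perfect matchings of large planar domains have frozen and liquid regions. The GUE minor process typically appears at a turning point, where the liquid region touches a side of the domain.

This was discovered by Johansson and Nordenstam \cite{JN} and by Okounkov and Reshetikhin \cite{OR}. For uniform lozenge tilings it was proved for general boundary partitions in \cite{GP,No} and for general domains in \cite{AG}. Square-hexagon lattices were treated in \cite{BL}, and the weights $q^{\mathrm{vol}}$ in \cite{MP}. Mkrtchyan \cite{M1,M2} showed that periodic weights split the turning point of a random plane partition into several, and computed the local process at each from the correlation kernel of the Schur process. Turning points of doubly periodic Aztec diamonds were recently analyzed in \cite{RR,BB}.

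Rail yard graphs \cite{BBCCR} are built from columns of four types $(L,\pm)$, $(R,\pm)$, with one weight per column. Li \cite{Li} proved that several independent GUE spectra appear near their right boundary under the following hypotheses. There are no $(R,-)$ columns. The $(L,-)$ weights take finitely many values, whose ratios are at least $e^{\alpha N}$, where $N$ is the number of columns and $\alpha$ is large. The left boundary partition is piecewise constant, with large jumps placed according to the multiplicities of the weights. These hypotheses make one term dominate in an expansion of the Schur function. We remove all three.

\begin{theorem}\label{t:intro}
Consider rail yard graphs with $N\to\infty$ columns, numbered from the right, with weights $x_j$. Let the right boundary be empty, and let the left boundary be a partition with $O(N)$ rows and columns. Suppose that the products $x_ix_j$ which must be less than $1$ are bounded away from $1$. Fix $K$, and suppose that for each minus column $j\le K$:
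\begin{enumerate}[\rm(a)]
\item for all $k\le cN$, at least $k$ other columns of its type have $|\log(x_i/x_j)|\le Ck/N$;
\item the variance $\Sigma_j^2$ of its number of diagonal dimers tends to infinity.
\end{enumerate}
Then every subsequence has a further subsequence along which the rescaled partitions at the first $K$ columns converge jointly to independent GUE minor processes with external sources. Two minus columns $i,j\le K$ of the same type contribute to different processes if and only if $\Sigma_j|\log(x_i/x_j)|\to\infty$. If this holds for all such pairs with $x_i\neq x_j$, the external sources vanish.
\end{theorem}

The precise statement is Theorem \ref{t:main}. Proposition \ref{p:var} gives explicit conditions for (b) when the weights lie in a compact subset of $(0,\infty)$. For instance, $\Sigma_j^2$ is then of order $N$ if a positive fraction of the columns are plus columns, or if the boundary is macroscopically non-constant. Compared with \cite{Li}, the main changes are these.
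\begin{itemize}
\item In the nondegenerate case just described, the separation $|\log(x_i/x_j)|\ge\alpha N$ is replaced by $|\log(x_i/x_j)|\gg N^{-1/2}$. This is optimal, and we identify the limit in the critical window (Corollary \ref{c:threshold}).
\item The boundary needs no piecewise structure and no limiting profile. The weights need not repeat. In (a), the bound $Ck/N$ cannot be relaxed to $C(k/N)^\beta$ for any $\beta<1$ (Example \ref{e:sharp}).
\item Columns of type $(R,-)$ are allowed. They give further independent processes, formed by holes.
\item We prove joint convergence in distribution over several columns. The statements in \cite{Li} concern one column, with independence expressed through certain moments.
\end{itemize}
In general we normalize by exact means and variances, and we do not compute their limits. For widely separated weights, Corollary \ref{c:Li} gives explicit constants as in \cite{Li}. The general domains of \cite{AG} and the doubly periodic weights of \cite{RR,BB} lie outside our setting.

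The proof uses no asymptotic formula for Schur functions. We show that the divided differences of the expected dimer counts, with the weights as nodes, are cyclic moments of an operator of norm $O(N)$. Averaging one node over many scales gains a logarithm, which forces every limit to be a mixture of Gaussian laws. A Pl\"ucker relation then shows that the mixture is trivial. Several ingredients have precedents. Biane \cite{Bi} used the Jucys--Murphy element as a matrix with operator entries. Cyclic products of matrix entries are related to free cumulants in \cite{CMSS}. Identifying the GUE by excluding other ergodic components is the strategy of \cite{AG}, based on \cite{OlV}. The Pl\"ucker relation is a case of Fay's identity for KP tau functions.

Section \ref{s:back} describes the model and the assumptions. Section \ref{s:op} introduces the divided differences and bounds them. In Section \ref{s:var} we estimate the variances. In Section \ref{s:ind} we show that the dimer counts are asymptotically independent Gaussians, and in Section \ref{s:gue} we deduce the convergence of the partitions. Appendix \ref{s:app} contains the Pl\"ucker argument.

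\section{Background}\label{s:back}

In this section we fix notation, recall the formulas we need, and state our assumptions. We write $[k]=\{1,\dots,k\}$ and follow \cite{Mac} for symmetric functions.

\subsection{Spectra of GUE matrices}
Let $\spec H$ be the decreasing list of eigenvalues of a Hermitian matrix $H$. If $G$ is a GUE matrix and $\alpha$ is a real vector, the spectra of the corners of $G+\diag\alpha$ form the \emph{GUE minor process with external source} $\alpha$; see \cite{FF}.

For a partition $\mu$ with at most $k$ parts, the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} reads
\begin{equation}\label{hciz}
\frac{s_\mu(e^{z_1},\dots,e^{z_k})}{s_\mu(1,\dots,1)}
=\prod_{i<j}\frac{z_i-z_j}{e^{z_i}-e^{z_j}}\int_{U(k)}e^{\Tr(\diag(z)\,U\diag(\mu_i+k-i)\,U^*)}\,dU .
\end{equation}

\subsection{Weighted rail yard graphs and partitions}
The graph has vertex set $\{-2N-1,\dots,-1\}\times(\ZZ+\frac12)$. Column $j\in[N]$ consists of the vertices with abscissa $-2j$, so columns are numbered from the right. It carries a letter $L$ or $R$, a sign $+$ or $-$, and a weight $x_j=e^{t_j}$. Each of its vertices has two horizontal edges of weight $1$ and one diagonal edge of weight $x_j$. The diagonal edge goes left or right according to the letter, and up or down according to the sign.

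A dimer covering matches all inner vertices and uses finitely many diagonal edges. A vertex of odd abscissa is a particle if it is matched to the left, and a hole if it is matched to the right. The configuration at abscissa $-2k-1$ is recorded by a partition $\lambda^{(k)}$. Its rows locate the highest particles, and its columns locate the lowest holes. We impose
\[
\lambda^{(0)}=\emptyset,\qquad \lambda^{(N)}=\lambda .
\]
By \cite{BBCCR}, coverings correspond to sequences in which $\lambda^{(j)}$ arises from $\lambda^{(j-1)}$ by adding a strip at a minus column, or removing a strip at a plus column. The strip is horizontal for the letter $L$ and vertical for $R$. Its size $d_j$ is the number of diagonal dimers in column $j$. A covering has probability proportional to $\prod_jx_j^{d_j}$, so $\lambda^{(N)},\dots,\lambda^{(0)}$ is a Markov chain.

\subsection{Schur generating functions}
Let $I_k$ be the set of minus columns in $[k]$, and split $I=I_N$ by letter as $I^L\sqcup I^R$. Define a specialization $X_k$ by
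\[
\sum_{n\geq0} h_n(X_k)z^n=\prod_{j\in I_k\cap I^L}(1-x_jz)^{-1}\prod_{j\in I_k\cap I^R}(1+x_jz).
\]
Then $s_\nu(X_k)$ is the hook Schur polynomial \cite{BR}. It is homogeneous, has nonnegative coefficients, and is symmetric in the weights of each letter. Exchanging the letters amounts to replacing $\nu$ by its conjugate $\nu'$.

For a plus column $i$ and a minus column $j<i$, put $z_{ij}=(1-x_ix_j)^{-1}$ if their letters agree, and $z_{ij}=1+x_ix_j$ otherwise. In the first case we require $x_ix_j<1$. The commutation relations of \cite{BBCCR} show that the columns $1,\dots,k$ with left boundary $\nu$ have partition function
\begin{equation}\label{pf}
Z_k(\nu)=s_\nu(X_k)\prod_{j<i\le k}z_{ij}.
\end{equation}
In sums and products of $z_{ij}$, or of the variables $\zeta_{ij}$ below, $i$ always runs over plus columns and $j$ over minus columns.

\begin{definition}
If $s_\nu(X_k)>0$, the \emph{occupation vector of $\nu$ at level $k$} is the random vector $(w_j)_{j\in I_k}$ with
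\[
\EE\prod_j u_j^{w_j}=s_\nu(X_k)\big|_{x_j\mapsto u_jx_j}\Big/s_\nu(X_k).
\]
For random $\nu$, this is its conditional law given $\nu$.
\end{definition}

Let $\zeta_{ij}$ be independent variables with generating functions $z_{ij}|_{x_j\mapsto ux_j}/z_{ij}$. They are geometric or Bernoulli.

\begin{lemma}\label{l:sgf}
Let $k\le k'$. Given $\lambda^{(k')}=\nu$, the occupation vector of $\lambda^{(k)}$ at level $k$ has the law of $(w_j+\sum_{k<i\le k'}\zeta_{ij})_{j\in I_k}$. Here $w$ is the occupation vector of $\nu$ at level $k'$, taken independent of the $\zeta_{ij}$.
\end{lemma}

\begin{proof}
Let $Z^u$ denote the partition function after replacing $x_j$ by $u_jx_j$ for $j\in I_k$, where $0<u_j\le1$. Summing over the value of $\lambda^{(k)}$ gives
$\EE[Z_k^u(\lambda^{(k)})/Z_k(\lambda^{(k)})\mid\lambda^{(k')}=\nu]=Z^u_{k'}(\nu)/Z_{k'}(\nu)$.
Insert \eqref{pf} and cancel the factors with $i\le k$.
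\end{proof}

From now on $w$ is the occupation vector of $\lambda$ at level $N$. For $j\in I$ set
\[
m_j=\EE w_j,\qquad \sigma_j^2=\Var w_j,\qquad M_j=\EE d_j,\qquad \Sigma_j^2=\Var d_j .
\]
Differentiating $\log Z_N(\lambda)$ in $t_j$ gives
\begin{equation}\label{MS}
M_j=m_j+\sum_{i>j}\EE\zeta_{ij},\qquad \Sigma_j^2=\sigma_j^2+\sum_{i>j}\Var\zeta_{ij}.
\end{equation}

A law on $\ZZ$ is log-concave if its support is an interval and its mass function is log-concave there. This property is preserved by convolution.

\begin{lemma}\label{l:lc}
Each $w_j$ has a log-concave law. Moreover, let $Y$ have a log-concave law on $\ZZ$ with variance $\sigma^2\ge1$, and put $\hat Y=(Y-\EE Y)/\sigma$.
\begin{enumerate}[\rm(i)]
\item We have $\EE e^{c|\hat Y|}\le C$ with absolute constants $c,C>0$.
\item If a sequence $\hat Y_N$ converges in law to $\mathcal N(0,1)$, then $\limsup_N\EE e^{s\hat Y_N}<\infty$ for every real $s$.
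\end{enumerate}
\end{lemma}

\begin{proof}
By conjugation we may take $j\in I^L$. Then $\PP(w_j=k)$ is proportional to $x_j^k$ times $s_{\lambda/(k)}$ evaluated at the other weights. By \cite[Theorem 11]{LPP}, the function
\[
s_{\lambda/(\lfloor (k+l)/2\rfloor)}\,s_{\lambda/(\lceil (k+l)/2\rceil)}-s_{\lambda/(k)}\,s_{\lambda/(l)}
\]
is a nonnegative combination of Schur functions. This gives the first claim.

The function $k\mapsto\log\PP(Y\ge k)$ is concave. By Chebyshev's inequality it drops by at least an absolute constant between $\EE Y-3\sigma$ and $\EE Y+3\sigma$. In case (ii), its average slope between $\EE Y$ and $\EE Y+R\sigma$ is at most $-(R/2-o(1))/\sigma$, for each fixed $R>0$. By concavity these slope bounds persist to the right. The left tail is treated in the same way.
\end{proof}

\subsection{Boundary conditions and edge weights}
All data may depend on $N$, except for a constant $A>1$ and an integer $K\geq1$.

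\begin{definition}
A minus column $b$ is \emph{crowded} if there are distinct minus columns $b_1,\dots,b_{\lfloor N/A\rfloor}$, different from $b$ and with the same letter, such that $|t_{b_k}-t_b|\le Ak/N$ for all $k$. We call this list the \emph{crowd} of $b$.
\end{definition}

After enlarging $A$, we may delete boundedly many columns from a crowd. We may also assume that $b_1$ is crowded.

\begin{assumption}\label{a}\leavevmode
\begin{enumerate}
\item $s_\lambda(X_N)>0$ and $\lambda_1,\lambda_1'\le AN$.
\item $x_ix_j\le1-1/A$ whenever a plus column $i$ and a minus column $j<i$ have the same letter.
\item The types of the columns $1,\dots,K$ do not depend on $N$, and every $j\in I_K$ is crowded.
\end{enumerate}
\end{assumption}

We impose this assumption in Sections \ref{s:op}--\ref{s:gue}, and take $N$ large. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $A$ and on other parameters declared fixed.

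\begin{example}
A minus column is crowded if its type and weight are shared by a positive fraction of all columns. This covers the setting of \cite{Li} with no condition on the ratios. The first minus columns are also crowded if the types have period $n$ and $t_j=f_{j\bmod n}(j/N)$ for Lipschitz functions $f_0,\dots,f_{n-1}$. The weights of \cite{MP} correspond to $n=1$ and a linear $f_0$.
\end{example}

\begin{example}\label{e:sharp}
Fix $0<\beta<1$. Let all columns have type $(L,-)$, with $x_1=x_2=1$ and $x_{k+2}=\exp(-(k/N)^\beta)$. Take $\lambda=(DN)$, where $D$ is an integer larger than $D_0=\int_0^1(e^{u^\beta}-1)^{-1}du$. Then $\PP(\lambda^{(1)}_1=k)$ is proportional to $\PP(Y\le DN-k)$, where $Y$ is a sum of independent geometric variables with parameters $x_3,\dots,x_N$. We have $\EE Y/N\to D_0$ and $\Var Y\le\sum_{k\le N}(N/k)^{2\beta}=o(N^2)$. Hence $\lambda^{(1)}_1/N$ converges to the uniform law on $[0,D-D_0]$, which is not Gaussian. Thus $Ak/N$ cannot be replaced by $A(k/N)^\beta$ in the definition of a crowd.
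\end{example}

\section{Operators and Divided Differences}\label{s:op}

In this section we write the divided differences of the means $m_j$ as traces, and deduce the inequality used in the next two sections.

Let $V=\CC^I$ have orthonormal basis $(e_i)$, with parity $|i|=0$ on $I^L$ and $|i|=1$ on $I^R$. The symmetric group acts unitarily on $V^{\otimes|\lambda|}$, with a factor $-1$ whenever two odd vectors pass each other. With $e_{ij}$ the matrix units, define on basis tensors
\[
E_{ij}(v_1\otimes v_2\otimes\cdots)=\sum_s(-1)^{(|i|+|j|)(|v_1|+\dots+|v_{s-1}|)}\,v_1\otimes\dots\otimes e_{ij}v_s\otimes\cdots .
\]
These operators commute with the symmetric group, and $E_{ij}^*=E_{ji}$. They satisfy
\begin{equation}\label{comm}
\begin{aligned}
E_{ij}E_{kl}-E_{kl}E_{ij}&=\delta_{jk}E_{il}-\delta_{il}E_{kj}&&(i,j\in I^L;\ k,l\in I),\\
E_{ij}E_{ji}+E_{ji}E_{ij}&=E_{ii}+E_{jj}&&(i\in I^L,\ j\in I^R).
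\end{aligned}
\end{equation}
Let $\mathcal H$ be the $\lambda$-isotypic component for the symmetric group, and let $\mathsf X=\prod_ix_i^{E_{ii}}$. By \cite{BR}, $\Tr_{\mathcal H}\mathsf X$ equals $s_\lambda(X_N)$ times the number of standard tableaux of shape $\lambda$. Hence in the state
\[
\langle B\rangle=\Tr_{\mathcal H}(\mathsf XB)/\Tr_{\mathcal H}\mathsf X
\]
the commuting operators $E_{ii}$ have the joint law of $w$. Since $E_{ij}\mathsf X=(x_j/x_i)\mathsf XE_{ij}$, we have
\begin{equation}\label{kms}
\langle BE_{ij}\rangle=(x_j/x_i)\langle E_{ij}B\rangle .
\end{equation}

\begin{definition}
Let $k\ge1$, and let $i_0,\dots,i_k\in I$ be distinct and all in $I^L$, except possibly $i_k$. Define
\[
m[i_0,\dots,i_k]=\frac{\langle E_{i_1i_0}E_{i_2i_1}\cdots E_{i_ki_{k-1}}E_{i_0i_k}\rangle}{x_{i_1}\cdots x_{i_k}} .
\]
In particular $m[i,j]\ge0$. Put $y_i=(-1)^{|i|}x_i$.
\end{definition}

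\begin{lemma}\label{l:dd}
If $y_{i_0},\dots,y_{i_k}$ are distinct, then $m[i_0,\dots,i_k]$ is the divided difference of the values $(-1)^{|i|}m_i$ at the nodes $y_i$. For all weights, it is therefore symmetric in the indices from $I^L$, and
\begin{equation}\label{newton}
m[\dots,j]-m[\dots,a]=(y_j-y_a)\,m[\dots,a,j].
\end{equation}
If $i,j\in I^L$ are distinct and $x_i=x_j$, then
\begin{equation}\label{equal}
\langle E_{ji}E_{ij}\rangle=\tfrac12\EE(w_i-w_j)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $l$ for $i_l$, and write $T(0,\dots,k)$ for the numerator in the definition. For $k=1$, \eqref{comm} and \eqref{kms} give $(1\mp x_0/x_1)T(0,1)=m_1\mp m_0$, with the lower sign when $i_1\in I^R$. This is the first claim for $k=1$.

For $k\ge2$, the factor $E_{10}$ commutes with all other factors except $E_{21}$ and $E_{0k}$. These two commutators are $-E_{20}$ and $E_{1k}$. By \eqref{kms},
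\[
(1-x_0/x_1)\,T(0,1,2,\dots,k)=T(1,2,\dots,k)-T(0,2,\dots,k).
\]
After division by $x_2\cdots x_k$, this is the recursion for divided differences. Symmetry and \eqref{newton} extend to equal weights by continuity.

Finally, let $t_j\to t_i$ in the formula for $T(i,j)$. The limit is $\partial_{t_j}(m_j-m_i)=\Var w_j-\Cov(w_i,w_j)$, which gives \eqref{equal}.
\end{proof}

Fix a \emph{base point} $i\in I^L$, and write
\[
g(j)=m[i,j],\qquad g[j_1,\dots,j_k]=m[i,j_1,\dots,j_k],\qquad \|f\|_g^2=\sum_jf(j)^2g(j).
\]

\begin{proposition}\label{p:key}
We have
\begin{equation}\label{row}
\sum_{j\ne i}x_jg(j)\le A^2N^2 .
\end{equation}
Fix $k\ge2$. Let $f_1,\dots,f_k$ be real functions on $I\setminus\{i\}$ with disjoint supports, the first $k-1$ supported in $I^L$. Suppose that the weights on these supports lie in a fixed compact subset of $(0,\infty)$. Then
\begin{equation}\label{key}
\Big|\sum_{j_1,\dots,j_k}f_1(j_1)\cdots f_k(j_k)\,g[j_1,\dots,j_k]\Big|\le CN^{k-1}\|f_1\|_g\|f_k\|_g\prod_{1<l<k}\|f_l\|_\infty .
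\end{equation}
\end{proposition}

\begin{proof}
Add a tensor factor $V$ in position $0$. Let $\Omega$ be the sum of the transpositions $(0\ s)$, $1\le s\le|\lambda|$, acting on $V\otimes\mathcal H$. This is a Jucys--Murphy element. It is self-adjoint, and its eigenvalues on $V\otimes \mathcal H$ are contents of boxes that can be added to $\lambda$ \cite{OkV}. Thus $\|\Omega\|\le\max(\lambda_1,\lambda_1')\le AN$.

Write $\Omega=\sum e_{ab}\otimes\Omega_{ab}$. The sign rule gives $\Omega_{ab}=(-1)^{|a||b|}E_{ba}$. The left side of \eqref{row} is therefore at most $\langle(\Omega^2)_{ii}\rangle\leq A^2N^2$.

Let $F_l=\diag(f_l(j)/x_j)\otimes1$, and define $U_l:\mathcal H\to V\otimes\mathcal H$ by $U_lv=F_l\Omega(e_i\otimes v)$. At most one index in each cyclic product is odd, so no signs occur. The sum in \eqref{key} equals
\[
\langle(\Omega F_1\Omega\cdots F_k\Omega)_{ii}\rangle=\langle U_1^*BU_k\rangle,\qquad B=\Omega F_2\Omega\cdots F_{k-1}\Omega ,
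\]
where $B=\Omega$ if $k=2$. By Cauchy--Schwarz for the positive form $(U,U')\mapsto\langle U^*U'\rangle$, its modulus is at most $\|B\|\langle U_1^*U_1\rangle^{1/2}\langle U_k^*U_k\rangle^{1/2}$. To conclude, note that $\langle U_l^*U_l\rangle=\sum_jf_l(j)^2g(j)/x_j$.
\end{proof}

\begin{remark}\label{r:rule}
We will label a crowd by integers so that $|x_j-1|\le Cj/N$, and apply \eqref{key} to sums containing extra factors $x_d-x_a$. In each case all values of $a$ are smaller than all values of $d$. Writing $x_d-x_a=(x_d-1)-(x_a-1)$ shows that \eqref{key} remains valid if, for each such factor, the function of $d$ is multiplied by $Cd/N$.
\end{remark}

\section{The Scale of the Fluctuations}\label{s:var}

In this section we bound $\Sigma_j$ from above and below. The main step is an inequality of Harnack type.

\begin{lemma}\label{l:harnack}
Let $b\in I^L$ be crowded and let $i\in I^L\setminus\{b\}$. Let $J\subset I$ contain $b$ and its crowd, and suppose that $|t_j-t_b|$ is at most a fixed constant on $J$. Then
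\[
m[i,b]\asymp\frac1N\sum_{j\in J\setminus\{i\}}m[i,j].
\]
\end{lemma}

\begin{proof}
Use $i$ as base point. Multiplying all minus weights by a constant does not change the state, so assume $x_b=1$. Relabel $b$, followed by its crowd with $i$ removed, as $1,2,3,\dots$. Then $|x_j-1|\le Cj/N$. Let $D_k=\{2^k,\dots,2^{k+1}-1\}$, $0\le k\le\kappa$, be the complete dyadic blocks, so that $2^\kappa\asymp N$. Let $G_k$ be the average of $g$ over $D_k$. Then $G_0=m[i,b]$, and the uniform distribution on $D_k$ has $g$-norm $(2^{-k}G_k)^{1/2}$.

\emph{Step 1.} Average the identity
\begin{equation}\label{first}
g(d)-g(a)=(y_d-x_a)\,g[a,d]
\end{equation}
over $a\in D_k$ and $d\in D_{k+1}$. By \eqref{key} and Remark \ref{r:rule}, $|G_{k+1}-G_k|\le C(G_kG_{k+1})^{1/2}$. Hence $G_{k+1}\asymp G_k$.

\emph{Step 2.} Put $S_k=\sum_{l>k}2^{-l}G_l$. Average \eqref{first} over $a\in D_k$, and sum over $d\in D_l$, $l>k$, with coefficient $4^{-l}$. This gives
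\[
S_k\le2^{-k}G_k+C(2^{-k}G_k)^{1/2}S_k^{1/2}.
\]
Thus $S_k\le C2^{-k}G_k=C(S_{k-1}-S_k)$. So there is a constant $\theta<1$ with $S_k\le\theta S_{k-1}$, and
\begin{equation}\label{decay}
S_{k+s}\le C\theta^s2^{-k}G_k .
\end{equation}

\emph{Step 3.} Suppose $s=\lfloor(\kappa-k-1)/3\rfloor\ge1$. Let $\pi$ be the probability distribution equal to $2^{-l}/s$ on $D_l$ for $k+1+s<l\le k+1+2s$. Define $\pi'$ in the same way for $k+1+2s<l\le k+1+3s$. Both have squared $g$-norm at most $S_{k+s}$. Both are at most $2/(sd)$ at the point $d$. Three applications of \eqref{newton} give
\begin{align*}
g(a')-g(a)=(x_{a'}-x_a)\big\{&g[a,d]+(x_{a'}-x_d)\,g[a,d,d']\\
&+(x_{a'}-x_d)(x_{a'}-x_{d'})\,g[a,d,d',a']\big\}.
\end{align*}
Average over $a\in D_k$, $a'\in D_{k+1}$, $d\sim\pi$ and $d'\sim\pi'$. By \eqref{key} and \eqref{decay}, each of the first two terms contributes at most
\[
C2^k(2^{-k}G_k)^{1/2}S_{k+s}^{1/2}\le C\theta^{s/2}G_k .
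\]
The third contributes at most
\[
C\,\frac{2^k}N\cdot N^3\cdot2^{-k}(G_kG_{k+1})^{1/2}\cdot\frac1{(sN)^2}\le\frac{CG_k}{s^2}.
\]
Hence $|G_{k+1}-G_k|\le C(\kappa-k)^{-2}G_k$. These relative errors are summable. Using Step 1 for the boundedly many $k$ close to $\kappa$, we conclude that $G_k\asymp G_\kappa$ uniformly in $k$.

\emph{Step 4.} Let $R$ be the sum of $g$ over the elements of $J\setminus\{i\}$ outside the blocks. Sum \eqref{first} over these $d$, and average over $a\in D_\kappa$. By \eqref{key}, $R\le NG_\kappa+C(NG_\kappa R)^{1/2}$, so $R\le CNG_\kappa$. The sum of $g$ over $J\setminus\{i\}$ is therefore comparable to $NG_\kappa\asymp NG_0$.
\end{proof}

For a partition $\mu$ write $\Theta_p(\mu)=\sum_{i<j\le p}(\mu_i-\mu_j)$.

\begin{proposition}\label{p:var}
Let $b\in I^L$ be crowded. Then $\sigma_b^2\le\Sigma_b^2\le CN$.

Suppose also that all weights lie in $[1/A,A]$. Let $p=|I^L|$ and $q=|I^R|$, and let $N_+$ be the number of plus columns $i>b$. Then
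\begin{equation}\label{lower}
\Sigma_b^2\ge c\Big(N_++\frac{\Theta_p(\lambda)+q|\lambda|}{N^2}\Big).
\end{equation}
If moreover $q=0$, then $\Sigma_b^2\le C(1+N_++N^{-2}\Theta_p(\lambda))$.

For $b\in I^R$, the same statements hold with $\lambda'$ in place of $\lambda$ and with $p,q$ exchanged.
\end{proposition}

\begin{proof}
We have $\Var\zeta_{ib}\le C$, and $\Var\zeta_{ib}\asymp1$ when all weights lie in $[1/A,A]$. By \eqref{MS} it suffices to estimate $\sigma_b^2$, and for this we may assume $x_b=1$. Let $b'$ be the first member of the crowd of $b$. We claim that
\begin{equation}\label{compare}
c\,m[b,b']\le\sigma_b^2\le C(1+m[b,b']).
\end{equation}
Since $0\le E_{b'b'}\le\lambda_1\le AN$ and $|t_{b'}|\le A/N$, replacing $x_{b'}$ by $1$ changes the expectation of every positive operator by a bounded factor. This applies to $m[b,b']$ and to $\sigma_b^2=\min_y\langle(E_{bb}-y)^2\rangle$. In proving \eqref{compare} we may thus assume $x_{b'}=1$.

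The lower bound now follows from \eqref{equal}. If the upper bound failed, there would be a sequence with $\sigma_b\to\infty$ and $\EE(w_b-w_{b'})^2=o(\sigma_b^2)$. By Lemma \ref{l:lc}(i), a subsequence of $(w_b-m_b,w_{b'}-m_b)/\sigma_b$ would converge to a pair $(U,U)$ with $\Var U=1$. This contradicts Lemma \ref{l:rigid}, and \eqref{compare} follows.

Lemma \ref{l:harnack}, with base point $b$ and crowded column $b'$, together with \eqref{row} gives $m[b,b']\le CN$. Hence $\sigma_b^2\le CN$.

Now let all weights be comparable. Lemma \ref{l:harnack} gives $N\,m[b,b']\asymp\sum_{i\in I^L\setminus\{b\}}m[i,b]$. Apply the lemma again to each $m[i,b]$, and to the row $i=b$. We obtain
\begin{equation}\label{double}
N^2m[b,b']\asymp\sum_{i\in I^L}\ \sum_{j\in J\setminus\{i\}}m[i,j]\qquad\text{for both }J=I^L\text{ and }J=I .
\end{equation}

Decompose $\mathcal H$ into isotypic components for $\mathfrak{gl}(I^L)$. The projections commute with all $E_{ii}$. They therefore define a random highest weight $\mu\subset\lambda$ jointly with $w$, and $|\mu|=\sum_{i\in I^L}w_i$. The Casimir operator $\sum_{i,j\in I^L}E_{ji}E_{ij}$ acts by $\sum\mu_i^2+\Theta_p(\mu)$. Thus
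\begin{equation}\label{casimir}
\sum_{i\ne j\in I^L}\langle E_{ji}E_{ij}\rangle=\EE\Big[\Theta_p(\mu)+\sum_i\mu_i^2-\sum_{i\in I^L}w_i^2\Big].
\end{equation}
The vector $(w_i)_{i\in I^L}$ is majorized by $\mu$, so
\[
0\le\sum_i\mu_i^2-\sum_{i\in I^L}w_i^2\le\frac1p\sum_{i<j\le p}(\mu_i-\mu_j)^2\le C\Theta_p(\mu).
\]
Hence \eqref{double} with $J=I^L$ gives $N^2m[b,b']\asymp\EE\Theta_p(\mu)$. If $q=0$ then $\mu=\lambda$, and both bounds follow from \eqref{compare}.

In general, $m[i,j]=(m_i+m_j)/(x_i+x_j)$ for $i\in I^L$ and $j\in I^R$. So \eqref{double} with $J=I$ gives
\[
N^2m[b,b']\ge c\,\EE\big[\Theta_p(\mu)+q|\mu|+p|\lambda/\mu|\big].
\]
Since $p\ge cq$ and $\Theta_p(\lambda)\le\Theta_p(\mu)+p|\lambda/\mu|$, this proves \eqref{lower}. The case $b\in I^R$ follows by conjugation.
\end{proof}

\section{Independence}\label{s:ind}

In this section we prove a central limit theorem for the occupation vector.

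\begin{proposition}\label{p:clt}
Let $b$ be crowded and suppose that $\sigma_b\to\infty$. Then $\xi=(w_b-m_b)/\sigma_b$ converges in law to $\mathcal N(0,1)$. If $Y_N$ is a uniformly bounded function of boundedly many coordinates $w_j$ with $j\neq b$, then $\Cov(F(\xi),Y_N)\to0$ for every bounded continuous $F$.
\end{proposition}

\begin{proof}
We may assume $b\in I^L$ and $x_b=1$, and we may pass to subsequences. Remove from the crowd the coordinates on which $Y_N$ depends. Relabel $b$ as $0$ and the crowd as $1,\dots,n_1$, where $n_1\ge cN$. Put
\[
\sigma=\sigma_0,\qquad \epsilon=\frac1{\log\log\sigma},\qquad n=\Big\lfloor\frac{\epsilon N}\sigma\Big\rfloor,\qquad \xi_j=\frac{w_j-m_0}\sigma,\qquad\delta_j=\sigma t_j .
\]
Proposition \ref{p:var} gives $N/\sigma\ge c\sigma$, so $n\to\infty$. For $j\le n$ we have $|\delta_j|\le C\epsilon\to0$.

\emph{Step 1: an exchangeable limit.} Let $\pi$ be a permutation of $\{0,\dots,n\}$. By the symmetry of $s_\lambda$, the law of $w$ with its coordinates permuted by $\pi$ has density
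\begin{equation}\label{exch}
\exp\sum_{j}(\delta_{\pi(j)}-\delta_j)\xi_j
\end{equation}
with respect to the law of $w$. For the transposition of $0$ and $j$, this gives
\[
\EE e^{s\xi_j}=\EE e^{(s+\delta_j)\xi_0-\delta_j\xi_j}\le\big(\EE e^{2(s+\delta_j)\xi_0}\big)^{1/2}\big(\EE e^{-2\delta_j\xi_j}\big)^{1/2}.
\]
Let $\Psi_j=\max_{|s|\le s_0}\EE e^{s\xi_j}<\infty$, where $s_0>0$ is a small constant. Lemma \ref{l:lc}(i) yields $\Psi_j\le C\Psi_j^{1/2}$. Hence $\EE e^{s_0|\xi_j|}\le C$ for all $j\le n$. It follows that \eqref{exch} tends to $1$ in $L^1$, uniformly over permutations that move boundedly many indices.

Along a subsequence, $(\xi_0,\xi_1,\dots)$ therefore converges in law to an exchangeable sequence $(\eta_0,\eta_1,\dots)$. The same finite-dimensional limits arise for any distinct indices in $\{0,\dots,n\}$, even if they depend on $N$. By de Finetti's theorem, the $\eta_j$ are independent samples from a random law. Let $\Phi$ be its Laplace transform and $\kappa_1,\kappa_2,\dots$ its cumulants. Almost surely $\Phi$ is finite on $[-s_0,s_0]$. Every polynomial in the moments of this random law is integrable.

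\emph{Step 2: divided differences converge to cumulants.} Fix $k\ge1$, $r\ge1$ and small real numbers $s_1,\dots,s_r$. Multiply $x_i$ by $e^{s_i/\sigma}$ for $1\le i\le r$. Let $g$ denote the divided differences for these modified weights, with base point $0$. Put $\Pi=\prod_{i\le r}\Phi(s_i)$. We claim that, uniformly over distinct $j_1,\dots,j_k\in\{r+1,\dots,n\}$,
\begin{equation}\label{cum}
\sigma^{-k-1}g[j_1,\dots,j_k]\longrightarrow\frac{\EE[\kappa_{k+1}\Pi]}{k!\,\EE\Pi}.
\end{equation}
Take any sequence of such indices and set $j_0=0$. With expectation under the original weights, define
\begin{align*}
\Lambda_N(z_0,\dots,z_k)&=\EE\exp\Big(\sum_{l=0}^k(z_l-\delta_{j_l})\xi_{j_l}+\sum_{i=1}^rs_i\xi_i\Big),\\
R_N(z_0,\dots,z_k)&=\sum_{l=0}^k\frac{\partial_l\Lambda_N}{\prod_{l'\ne l}\sigma(e^{z_l/\sigma}-e^{z_{l'}/\sigma})}.
\end{align*}
Up to a constant factor, $\Lambda_N$ is $e^{-m_0\sum z_l/\sigma}$ times $s_\lambda$, evaluated at the modified weights with $x_{j_l}=e^{z_l/\sigma}$. So $\Lambda_N$ is symmetric, and the singularities of $R_N$ at $z_l=z_{l'}$ are removable. At these weights the mean of $w_{j_l}$ is $m_0+\sigma\partial_l\Lambda_N/\Lambda_N$. By Lemma \ref{l:dd} and continuity, the left side of \eqref{cum} is the value of $R_N/\Lambda_N$ at $(\delta_{j_0},\dots,\delta_{j_k})$. This point tends to $0$.

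By Step 1, $\Lambda_N\to\Lambda=\EE[\Pi\prod_l\Phi(z_l)]$ uniformly on a small complex polydisc. Hence
\[
R_N\longrightarrow R=\sum_l\frac{\partial_l\Lambda}{\prod_{l'\ne l}(z_l-z_{l'})}
\]
uniformly on a torus with distinct small radii. By the maximum principle, the convergence is also uniform near $0$. The value $R(0)$ is a fixed linear combination of Taylor coefficients of $\Lambda$, so it can be computed under the expectation. For the product $\prod_l\Phi(z_l)$, the sum defining $R$ equals this product times the divided difference of $(\log\Phi)'$ at $z_0,\dots,z_k$. Its value at $0$ is $\kappa_{k+1}/k!$. This proves \eqref{cum}. The case $k=1$ shows that $g(j)\le C\sigma^2$ for $r<j\le n$.

\emph{Step 3: the higher cumulants vanish.} Let $k\ge3$. Choose $j_1,\dots,j_k$ independently and uniformly from $k$ disjoint subsets of $\{r+1,\dots,n\}$, each of size comparable to $n$. Their distributions have supremum at most $C/n$ and squared $g$-norm at most $C\sigma^2/n$. Independently, choose $d\in\{n+1,\dots,n_1\}$ with probability $1/(dh)$, where
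\[
h=\sum_{n<d\le n_1}\frac1d\ge c\log\sigma .
\]
By \eqref{newton} and symmetry,
\[
g[j_1,\dots,j_k]=g[j_1,d,j_3,\dots,j_k]+(x_{j_2}-x_d)\,g[j_1,j_2,d,j_3,\dots,j_k].
\]
In both terms $d$ is neither the first nor the last index, so \eqref{key} involves only the supremum of its function. This supremum is at most $1/(nh)$ in the first term. By Remark \ref{r:rule}, it is at most $C/(Nh)$ in the second. The average of $g[j_1,\dots,j_k]$ is therefore bounded in modulus by
\[
C\,\frac{\sigma^2}n\Big(\frac{N^{k-1}}{n^{k-3}\,nh}+\frac{N^k}{n^{k-2}\,Nh}\Big)\le\frac{C\sigma^{k+1}}{\epsilon^{k-1}\log\sigma}=o(\sigma^{k+1}).
\]
By \eqref{cum}, $\EE[\kappa_{k+1}\prod_{i\le r}\Phi(s_i)]=0$ for all $r$ and all small $s_i$. Differentiating at $s=0$ shows that $\kappa_{k+1}$ is orthogonal to every polynomial in the moments of the random law. It is such a polynomial itself, so $\kappa_{k+1}=0$ almost surely.

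Thus $\log\Phi$ is a polynomial. Marcinkiewicz's theorem \cite{Mar} states that if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two. So the random law is Gaussian, possibly degenerate. By Lemma \ref{l:rigid}, applied to the columns $0$ and $1$, its mean and variance are deterministic. Since $\EE\eta_0=0$ and $\EE\eta_0^2=1$, the $\eta_j$ are independent standard Gaussians.

\emph{Step 4: independence.} The transposition of $0$ and $j$ leaves $Y_N$ unchanged. By Step 1, for each fixed $r$,
\[
\Cov(F(\xi_0),Y_N)=\Cov\Big(\frac1r\sum_{j=1}^rF(\xi_j),Y_N\Big)+o(1).
\]
By Step 3, the right side has modulus at most $Cr^{-1/2}+o(1)$. Let $r\to\infty$.
\end{proof}

\section{Convergence to GUE Minor Processes}\label{s:gue}

In this section we prove the main theorem. We first describe the rescaling.

Suppose that $I_K$ is divided into \emph{classes} $Q$, independent of $N$, each with a single letter. Suppose that there are centers $M_Q$, scales $\Sigma_Q\to\infty$, and fixed real numbers $\alpha_j$, such that for $i\in Q$ and $j\in I_K$
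\begin{equation}\label{classes}
\Sigma_Q(t_j-t_i)\longrightarrow
\begin{cases}\alpha_j-\alpha_i&\text{if }j\in Q,\\ +\infty\text{ or }-\infty&\text{if $j\notin Q$ has the same letter.}\end{cases}
\end{equation}
Order the classes of each letter by decreasing weight. Let $k\le K$, and let $\nu$ be a partition with $s_\nu(X_k)>0$. Cut consecutive blocks $\nu^Q$ of lengths $|Q\cap[k]|$ from the start of $(\nu_1,\nu_2,\dots)$, one for each $L$-class in order. Cut blocks for the $R$-classes from $(\nu'_1,\nu'_2,\dots)$ in the same way. Set
\[
\Xi_k(\nu)=\Big(\frac{\nu^Q-M_Q}{\Sigma_Q}\Big)_Q ,
\]
where $M_Q$ is subtracted from each entry.

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{a} holds and that $\Sigma_j\to\infty$ for all $j\in I_K$. Suppose also, as is always true along a subsequence, that
\[
\alpha_{ij}=\lim_{N\to\infty}\Sigma_i\log(x_j/x_i)\in[-\infty,\infty]
\]
exists for all $i,j\in I_K$ with the same letter.
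\begin{enumerate}[\rm(i)]
\item Having the same letter and a finite $\alpha_{ij}$ is an equivalence relation on $I_K$.
\item For an equivalence class $Q$ with smallest element $i$, put $M_Q=M_i$, $\Sigma_Q=\Sigma_i$, and $\alpha_j=\alpha_{ij}$ for $j\in Q$. Let $H_Q=G_Q+\diag(\alpha_j)_{j\in Q}$, where the $G_Q$ are independent GUE matrices indexed by $Q$. Then \eqref{classes} holds, and
\[
\big(\Xi_k(\lambda^{(k)})\big)_{k\le K}\longrightarrow\Big(\big(\spec H_Q|_{Q\cap[k]}\big)_Q\Big)_{k\le K}\qquad\text{in law}.
\]
Here $H_Q|_{Q\cap[k]}$ is the principal submatrix indexed by $Q\cap[k]$.
\end{enumerate}
\end{theorem}

It remains to pass from occupation vectors to partitions. We use the following standard facts about Littlewood--Richardson coefficients \cite{Fu}. If $c^\nu_{\rho\tau}>0$, then $\rho,\tau\subset\nu$ and
\begin{equation}\label{weyl}
\nu_{i+j-1}\le\rho_i+\tau_j\qquad(i,j\geq 1).
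\end{equation}
The same holds for the conjugate partitions.

\subsection{Splitting a partition into blocks}

\begin{lemma}\label{l:split}
Let $\rho$ have at most $p$ parts, and let $x_j=e^{t_j}$ with $t_1\ge\dots\ge t_p$. Take $0=p_0<\dots<p_n=p$, and let $x^{[h]}$ and $\rho^{[h]}$ be the blocks with indices in $(p_{h-1},p_h]$. Suppose that $\gamma_h=t_{p_h}-t_{p_h+1}>0$ for $0<h<n$, and put $\gamma_0=\gamma_n=\infty$. Choose $(\mu^1,\dots,\mu^n)$ with probability $c^\rho_{\mu^1\cdots\mu^n}\prod_hs_{\mu^h}(x^{[h]})/s_\rho(x)$. Then
\[
\EE\|\mu^h-\rho^{[h]}\|_1\le p^2(\gamma_{h-1}^{-1}+\gamma_h^{-1}).
\]
\end{lemma}

\begin{proof}
Sample a Gelfand--Tsetlin pattern $(\rho^j_i)_{i\le j\le p}$ with top row $\rho$, with probability proportional to its monomial in $s_\rho(x)$. Then $\rho_i^j\le\rho_i$. The monomial equals $x^\rho e^{-\mathcal E}$, where
\[
\mathcal E=\sum_{j<p}(t_j-t_{j+1})\Delta_j,\qquad\Delta_j=\sum_{i\le j}(\rho_i-\rho_i^j)\geq0.
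\]
The map $\rho_i^j\mapsto\lceil(\rho_i^j+\rho_i)/2\rceil$ preserves the top row and the interlacing inequalities. It is at most $2^{p^2/2}$-to-one, and it replaces $\mathcal E$ by a number at most $\mathcal E/2$. Hence $\sum e^{-\mathcal E/2}\le2^{p^2/2}\sum e^{-\mathcal E}$, that is, $\EE e^{\mathcal E/2}\le2^{p^2/2}$. Jensen's inequality gives $\EE\mathcal E\le p^2$. So $\EE\Delta_{p_h}\le p^2/\gamma_h$ for $0\le h\le n$.

Given the rows $\rho^{p_h}$, sample each $\mu^h$ from the expansion of $s_{\rho^{p_h}/\rho^{p_{h-1}}}(x^{[h]})$ in Schur polynomials. This produces the stated law. The row $\rho^{p_{h-1}}$ has at most $p_{h-1}$ parts, so \eqref{weyl} gives $\mu^h_i\ge\rho^{p_h}_{p_{h-1}+i}$. Therefore $\sum_i(\rho^{[h]}_i-\mu_i^h)_+\le\Delta_{p_h}$. Also $|\mu^h|-|\rho^{[h]}|=\Delta_{p_{h-1}}-\Delta_{p_h}$. Together these give $\|\mu^h-\rho^{[h]}\|_1\le\Delta_{p_{h-1}}+\Delta_{p_h}$.
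\end{proof}

\subsection{From occupation vectors to spectra}
In this subsection the classes, centers and scales are any that satisfy \eqref{classes}. An occupation vector $v$ is rescaled as $(v_j-M_Q)/\Sigma_Q$ for $j\in Q$.

Consider random tuples $H=(H_Q)_Q$ of Hermitian matrices indexed by the sets $Q\cap[k]$. Call $H$ \emph{$\alpha$-invariant} if, given all the spectra, the $H_Q$ are independent, and each has density proportional to $\exp\sum_j\alpha_j(H_Q)_{jj}$ with respect to the uniform measure on its unitary orbit. Equivalently, the measure $\exp(-\sum_j\alpha_jH_{jj})\,\PP(dH)$ is invariant under unitary conjugation of each $H_Q$. The second description shows that the property passes to principal submatrices.

The next lemma is a tilted version of the criterion for GUE spectra used in \cite{GP,BL,Li}.

\begin{lemma}\label{l:equiv}
Fix $k\le K$. Let $\nu_N$ be random partitions with $s_{\nu_N}(X_k)>0$, and let $H$ be $\alpha$-invariant. Then $\Xi_k(\nu_N)\to\spec H$ in law if and only if the rescaled occupation vector of $\nu_N$ at level $k$ converges in law to the diagonal of $H$.
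\end{lemma}

\begin{proof}
Discard the classes that do not meet $[k]$. Expand $s_\nu(X_k)=\sum c^\nu_{\rho\tau}s_\rho(x^L)s_{\tau'}(x^R)$, where $x^L$ and $x^R$ list the weights in $I_k$ of each letter. Then expand both factors by classes. The terms define random partitions $\mu^Q$. Given these, the occupation vectors of the classes are independent, with the laws determined by the ordinary Schur polynomials $s_{\mu^Q}$.

The partition $\rho$ has at most $K$ rows, and $\tau$ has at most $K$ columns. So \eqref{weyl} gives $0\le\nu_i-\rho_i\le K$ and $0\le\nu'_i-\tau'_i\le K$. By Lemma \ref{l:split} and \eqref{classes}, $\EE\|\mu^Q-\nu^Q\|_1=o(\Sigma_Q)$, uniformly in $\nu$. We may therefore replace the blocks $\nu^Q$ by the $\mu^Q$.

Consider one class, with deterministic $\mu=\mu^Q$ and occupation vector $v$. Let $\PP_0$ be the law of $v$ when all weights are equal. Let $\bar t$ be the average of the $t_j$ over $Q\cap[k]$. The true law of $v$ has $\PP_0$-density proportional to
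\begin{equation}\label{tilt}
\exp\sum_j(t_j-\bar t)(v_j-M_Q).
\end{equation}
Suppose that $(\mu-M_Q)/S\to\xi$ for some $S\to\infty$. By \eqref{hciz}, under $\PP_0$ the bounded vector $(v-M_Q)/S$ converges to the diagonal of $U\diag(\xi)U^*$, with $U$ Haar distributed. Taking $S=\Sigma_Q$ and inserting \eqref{tilt} proves the ``only if'' part for deterministic $\mu^Q$. The random case follows by Skorokhod's representation.

For the converse we first prove tightness. Suppose that $S=\|\mu-M_Q\|_\infty$ satisfies $S/\Sigma_Q\to\infty$. Any subsequential limit $\xi$ of $(\mu-M_Q)/S$ is nonzero. Then $(U\diag(\xi)U^*)_{11}$ is a nonzero real analytic function of $U$, and so has no atom at $0$. Thus $\PP_0(\|v-M_Q\|_\infty\le R\Sigma_Q)\to0$ for each fixed $R$. On this event \eqref{tilt} is bounded, and its $\PP_0$-mean is at least $1$ by Jensen's inequality. So the true probability of the event also tends to $0$. Consequently, tightness of the rescaled occupation vectors implies tightness of $\Xi_k(\nu_N)$.

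Any subsequential limit of $\Xi_k(\nu_N)$ is the spectrum of some $\alpha$-invariant $H'$. By the first part, the diagonals of $H'$ and $H$ have the same law. It remains to see that this law determines an $\alpha$-invariant law. Subtract from $\alpha$ its mean on each $Q\cap[k]$, which does not affect the definition. Then $\exp(-\sum_j\alpha_jH_{jj})\,\PP(dH)$ has mass at most $1$, by Jensen's inequality on each orbit. Its Fourier transform is invariant under conjugation, so it is determined by its values at diagonal matrices. These values depend only on the law of the diagonal of $H$.
\end{proof}

\begin{proposition}\label{p:transfer}
Suppose that the rescaled occupation vector of $\lambda^{(K)}$ at level $K$ converges in law to the diagonal of an $\alpha$-invariant $H$. Then $(\Xi_k(\lambda^{(k)}))_{k\le K}$ converges in law to $((\spec H_Q|_{Q\cap[k]})_Q)_{k\le K}$.
\end{proposition}

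\begin{proof}
Lemma \ref{l:equiv} gives the convergence at level $K$. Let $H^\xi$ be the $\alpha$-invariant tuple at level $k$ with deterministic spectra $\xi$. Let $P_k(\xi,\cdot)$ be the law of the spectra of its restriction to $[k-1]$. This kernel is weakly continuous in $\xi$. Given the spectra at levels $k,\dots,K$, the restriction of $H$ to $[k]$ is still $\alpha$-invariant, because conjugations at level $k$ preserve these spectra. So the claimed limit is a Markov chain with kernels $P_k$.

Let $\nu_N$ be possible values of $\lambda^{(k)}$ with $\Xi_k(\nu_N)\to\xi$. By Lemma \ref{l:equiv}, their rescaled occupation vectors converge to the diagonal of $H^\xi$. Condition on $\lambda^{(k)}=\nu_N$ and apply Lemma \ref{l:sgf}. If $k$ is a minus column, the occupation vector of $\lambda^{(k-1)}$ is obtained by dropping a coordinate. If $k$ is a plus column, it is obtained by adding the tight variables $\zeta_{kj}$. In both cases its rescaling converges to the diagonal of the restriction of $H^\xi$ to $[k-1]$. By Lemma \ref{l:equiv} again, the conditional law of $\Xi_{k-1}(\lambda^{(k-1)})$ converges to $P_k(\xi,\cdot)$.

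This holds along every subsequence. So the transition kernels, tested on a bounded continuous function, converge uniformly on bounded sets of $\Xi_k$. The Markov property and downward induction on $k$ finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
By Lemma \ref{l:sgf}, the occupation vector of $\lambda^{(K)}$ has the law of
\[
W_j=w_j+\sum_{i>K}\zeta_{ij},\qquad j\in I_K .
\]
By \eqref{MS}, $W_j$ has mean $M_j+O(1)$ and variance $\Sigma_j^2+O(1)$. Pass to a subsequence along which all ratios $\sigma_j/\Sigma_j$ converge. Each of the two summands of $W_j$, once centered, is then either negligible at scale $\Sigma_j$ or asymptotically Gaussian. For $w_j$ this is Proposition \ref{p:clt}. For the other summand it is Lyapunov's theorem, since $\EE|\zeta_{ij}-\EE\zeta_{ij}|^3\le C\Var\zeta_{ij}$. With the independence in Proposition \ref{p:clt}, we conclude that the variables $(W_j-M_j)/\Sigma_j$ converge jointly to independent standard Gaussians.

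Each $W_j$ is log-concave. By Lemma \ref{l:lc}(ii), for $i\ne j$ we get
\begin{equation}\label{lap}
\log\EE e^{uW_i+u'W_j}=M_iu+\tfrac12\Sigma_i^2u^2+M_ju'+\tfrac12\Sigma_j^2u'^2+o(1)
\end{equation}
whenever the real numbers $\Sigma_iu$ and $\Sigma_ju'$ stay bounded.

Let $i\neq j$ have the same letter and a finite $\alpha_{ij}$, and put $\delta=t_j-t_i$. The function $s_\lambda(X_N)\prod_{l>K}z_{li}z_{lj}$ is symmetric in $x_i$ and $x_j$. Therefore
\[
\EE e^{(\delta+u)W_i}=\EE e^{\delta W_i+uW_j}.
\]
Take $u=s/\Sigma$, where $\Sigma=\max(\Sigma_i,\Sigma_j)$, and apply \eqref{lap} to both sides. For every real $s$ we obtain
\[
\frac{M_i+\Sigma_i^2\delta-M_j}{\Sigma}\,s+\frac{\Sigma_i^2-\Sigma_j^2}{2\Sigma^2}\,s^2\longrightarrow0 .
\]
Hence $\Sigma_j/\Sigma_i\to1$ and $(M_j-M_i)/\Sigma_i\to\alpha_{ij}$. The first limit gives (i) and \eqref{classes}. The second shows that the variables $(W_j-M_Q)/\Sigma_Q$ converge to independent $\mathcal N(\alpha_j,1)$ variables. This is the law of the diagonal of $(H_Q)_Q$. That tuple is $\alpha$-invariant, since $H_Q$ has density proportional to $\exp(-\frac12\Tr H_Q^2+\sum_j\alpha_j(H_Q)_{jj})$. Proposition \ref{p:transfer} now gives (ii). \qed

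\subsection{The threshold, and widely separated weights}

\begin{corollary}\label{c:threshold}
Suppose that Assumption \ref{a} holds and that all weights lie in $[1/A,A]$. Suppose that for each $b\in I_K$, the lower bound \eqref{lower}, or its conjugate version for $b\in I^R$, is at least $cN$. Then Theorem \ref{t:main} applies along subsequences, with $\Sigma_b\asymp\sqrt N$. Two columns $i,j\in I_K$ with the same letter lie in different classes if and only if
\[
\sqrt N\,|\log(x_i/x_j)|\to\infty .
\]
Blocks of different classes are asymptotically independent. No two entries of the same block are asymptotically independent.

In particular, if the weights in $I_K$ do not depend on $N$, then the whole sequence converges. The limit consists of independent GUE minor processes without external source, one for each pair of a letter and a weight occurring in $I_K$.
\end{corollary}

\begin{proof}
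Combine Proposition \ref{p:var} with Theorem \ref{t:main}. Two eigenvalues of the same corner of $H_Q$ are almost surely ordered, and each has support $\RR$. So they cannot be independent.
\end{proof}

We finally return to the regime of \cite{Li}. For a partition $\mu$ listed with $p\geq2$ parts, let $\ell_i=\mu_i+p-i$, let $\bar\ell$ be the average of the $\ell_i$, and set
\[
\mathsf v(\mu)=\frac1{p^2-1}\sum_{i=1}^p(\ell_i-\bar\ell)^2-\frac p{12}.
\]

\begin{corollary}\label{c:Li}
Suppose that Assumption \ref{a} holds and that $I^R=\emptyset$. Let the minus weights take a fixed number of values, listed in decreasing order, with multiplicities $N_h\ge N/A$. Suppose that the logarithms of consecutive values differ by at least $\gamma$, where $\gamma/\sqrt N\to\infty$. Let the set $Q_h\subset I_K$ of columns with the $h$th value be independent of $N$. Cut $\lambda$ into consecutive blocks $\lambda^{[h]}$ of lengths $N_h$. For nonempty $Q_h$ and $j\in Q_h$, put
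\[
\mathsf M_h=\frac{|\lambda^{[h]}|}{N_h}+\sum_{i>K}\EE\zeta_{ij},\qquad
\mathsf V_h=\mathsf v(\lambda^{[h]})+\sum_{i>K}\Var\zeta_{ij},
\]
and suppose that $\mathsf V_h/N\to v_h\ge0$. Then the blocks of $\lambda^{(1)},\dots,\lambda^{(K)}$, centered by $\mathsf M_h$ and divided by $\sqrt N$, converge jointly to independent GUE minor processes multiplied by $\sqrt{v_h}$.
\end{corollary}

\begin{proof}
Lemma \ref{l:split} with $\rho=\lambda$ gives $\EE\|\mu^h-\lambda^{[h]}\|_1\le2N^2/\gamma$. Hence $m_j=\EE|\mu^h|/N_h=|\lambda^{[h]}|/N_h+o(\sqrt N)$.

Let $j'$ be another minus column with the same weight. Apply \eqref{equal} and \eqref{casimir} to $\mu^h$ with $N_h$ equal weights. This gives $\frac12\EE[(w_j-w_{j'})^2\mid\mu^h]=\mathsf v(\mu^h)$. On partitions with entries at most $AN$, the function $\mathsf v$ is $C/N$-Lipschitz for $\|\cdot\|_1$. Thus
\[
\sigma_j^2-\Cov(w_j,w_{j'})=\mathsf v(\lambda^{[h]})+o(N).
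\]
The covariance is $o(N)$. This is clear along subsequences where $\sigma_j$ is bounded. Where $\sigma_j\to\infty$, it follows from Propositions \ref{p:var} and \ref{p:clt} and Lemma \ref{l:lc}(i).

As in the proof of Theorem \ref{t:main}, the variables $(W_j-\mathsf M_h)/\sqrt N$ now converge to independent $\mathcal N(0,v_h)$ variables. Apply Proposition \ref{p:transfer} with scales $\sqrt N$ and $\alpha=0$.
\end{proof}

\begin{remark}
If $I^R=\emptyset$, adding one integer to all $p=|I|$ parts of $\lambda$ only translates $w$. So in this case it suffices to assume $\lambda_1-\lambda_p\le AN$. Corollary \ref{c:Li} therefore covers the boundaries and weights of \cite{Li}, where $\gamma$ is at least of order $N$, provided the condition $x_ix_j<1$ there holds uniformly in $N$.
\end{remark}

\appendix
\section{A quadratic relation for Schur functions}\label{s:app}

The following lemma does not use Assumption \ref{a}.

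\begin{lemma}\label{l:rigid}
Let $b\ne b'$ be minus columns with the same letter. Let $m$ and $\sigma\to\infty$ be sequences with $\sigma(t_b-t_{b'})\to0$. Suppose that the vector $(w_b-m,w_{b'}-m)/\sigma$ has a uniformly bounded exponential moment. Suppose that it converges in law to a pair which, given random parameters $U$ and $V\ge0$, consists of two independent $\mathcal N(U,V)$ variables. Then $U$ and $V$ are almost surely constant.
\end{lemma}

\begin{proof}
By conjugation, assume that the letter is $L$. Let $F(u,v)$ be $s_\lambda(X_N)$ as a function of $x_b=u$ and $x_{b'}=v$. Let $X'$ be the specialization formed by the other weights. The branching rule gives
\[
P(u,v):=(u-v)F(u,v)=\sum_{k>l\ge0}s_{\lambda/(k-1,l)}(X')\,(u^kv^l-u^lv^k).
\]
In the Jacobi--Trudi determinant for $s_{\lambda/(k-1,l)}(X')$, the first two columns are $\mathbf c_k$ and $\mathbf c_l$, where $\mathbf c_k=(h_{\lambda_i-i+2-k}(X'))_i$. The other columns do not depend on $k$ or $l$. As an alternating form in its first two columns, the determinant either vanishes or factors through a two-dimensional quotient. Hence $P(u,v)=f(u)\tilde f(v)-f(v)\tilde f(u)$ for some polynomials $f,\tilde f$. It follows that
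\[
P(u_1,u_2)P(u_3,u_4)-P(u_1,u_3)P(u_2,u_4)+P(u_1,u_4)P(u_2,u_3)=0 .
\]

The Laplace transform of the limiting pair is $\mathcal L(s,t)=\EE\exp(U(s+t)+V(s^2+t^2)/2)$. Near $0$, it is the limit of constant multiples of $e^{-m(s+t)/\sigma}F(x_be^{s/\sigma},x_be^{t/\sigma})$. Take $u_1,\dots,u_4$ equal to $x_be^{s/\sigma}$, $x_be^{-s/\sigma}$, $x_be^{t/\sigma}$, $x_be^{-t/\sigma}$, with small $s>t>0$. In the limit,
\[
4st\,\mathcal L(s,-s)\mathcal L(t,-t)+(s-t)^2\mathcal L(s,t)\mathcal L(-s,-t)-(s+t)^2\mathcal L(s,-t)\mathcal L(-s,t)=0 .
\]
Let $(U',V')$ be an independent copy of $(U,V)$, and put $\varphi(r)=(\cosh(r(U-U'))-1)/r^2$. Symmetrize in the two copies, and use $4st+(s-t)^2=(s+t)^2$. The last relation becomes
\[
\EE\,e^{(V+V')(s^2+t^2)/2}\Big[4st\Big(\cosh\frac{(V-V')(s^2-t^2)}2-1\Big)+(s^2-t^2)^2\big(\varphi(s+t)-\varphi(s-t)\big)\Big]=0 .
\]
Both terms in the bracket are nonnegative. The first vanishes only if $V=V'$. The second vanishes only if $U=U'$, because otherwise $\varphi$ is strictly increasing on $(0,\infty)$. So $(U,V)$ almost surely equals an independent copy of itself, and is therefore constant.
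\end{proof}

\end{document}
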